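# Agile Randomized Q-Learning Is Overconfident: Matching Regret Bounds without Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing the learning rates of Q-learning is a cheap substitute for posterior sampling, but its known guarantees rely on an ensemble that is reset in stages. Step-wise ensembles are thought to fail because they forget their optimistic initialization. We identify a second obstruction, which remains when the initialization is re-injected at every step: the usual step-wise Beta rates produce an ensemble variance $H$ times smaller than the sampling variance, where $H$ is the horizon.

We determine the regret for a general class of learning-rate laws. With $T$ episodes, $J$ ensemble members, relative variance $\nu$ of the rates, and a prior count $n_0$ between $\mathrm{polylog}(T)$ and $\sqrt T$, the worst-case regret over MDPs of fixed size is
$$\widetilde\Theta\Big(\sqrt T+\frac{T\,p(\nu,J)}{n_0}\Big),$$
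where $p(\nu,J)$ is an explicit Gaussian probability, equal to $J^{-\nu+o(1)}$ for fixed $\nu$. Consequently RandQL with a subpolynomial prior count needs $T^{H/2-o(1)}$ ensemble members for $\sqrt T$ regret. With at most $e^H$ members, it suffers linear regret with constant probability on a two-state MDP. Restoring the missing variance gives logarithmic gap-dependent regret with $O(\log T)$ members and no stages, resets or mixing.

## 1 Introduction

A reinforcement learning (RL) agent that acts greedily explores only while its value estimates err on the high side. In model-free RL, this is usually arranged by adding a count-based bonus to each Q-learning target (Jin et al., 2018). Tiapkin et al. (2023) proposed a Bayesian alternative: keep $J$ copies, or *heads*, of the Q-function, update them with independent Beta learning rates, and act on the largest. Their step-wise algorithm, RandQL, performs well in experiments. Their regret bound, however, is for a variant that resets its heads and changes its policy only at the ends of growing stages.

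Wang, Xu and Chi (2025) brought step-wise, or *agile*, updates into the theory. Their algorithm RandomizedQ mixes an agile ensemble with a staged one, and its analysis rests on a new concentration inequality for randomized learning rates. All of its optimism comes from the staged ensemble, and the weight of the agile one tends to zero.

Both papers point to the same difficulty with step-wise rates of order $H/n$: they erase the optimistic initialization. RandQL counters this by mixing the initialization back into every target, yet to our knowledge no regret bound for it has been published. This raises the question:

> *Once the initialization is no longer forgotten, can an agile ensemble explore on its own, and how much randomness does that take?*

### 1.1 Main contribution

We answer this question for episodic tabular Markov decision processes (MDPs). Below, $\kappa$ is the inflation coefficient of the Beta rates. It equals $1$ in RandQL and in the experiments of Wang et al.

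- **Sharp concentration.** We remove a factor $\sqrt{H\kappa}\log(1/\delta)$ from the concentration inequality of Wang et al. and allow adaptive targets (Theorem 1). The resulting bound shows that the heads stay too close together to be reliably optimistic.
- **A regret lower bound.** For every learning-rate law in a general class, the stage-free algorithm abandons the optimal action forever with probability at least $p(\nu,J)/2$ (Theorem 2). For Beta rates and subpolynomial priors, the expected regret is at least $T^{1-o(1)}J^{-\kappa/H}$.
- **A matching upper bound.** The same probability controls the regret on every MDP (Theorem 3). Taking $\kappa\asymp H\log T$ makes the staged ensemble unnecessary and improves the gap-dependent bound stated for RandomizedQ.

Table 1 summarizes the comparison.

| Algorithm | Stage-free | Worst-case regret | Gap-dependent regret |
|---|---|---|---|
| Staged-RandQL (Tiapkin et al.) | no | $\widetilde O(\sqrt{H^5SAT})$ | none stated |
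| RandomizedQ (as stated by Wang et al.) | no | $\widetilde O(\sqrt{H^5SAT})$ | $\widetilde O(H^6SA/\Delta_{\min})$ |
| RandQL with $J,n_0=T^{o(1)}$ (Corollary 1) | yes | $\ge T^{1-o(1)}$ | $\ge T^{1-o(1)}/\Delta_{\min}$ |
| Recalibrated rates (Corollary 3) | yes | $\widetilde O(\sqrt{H^5SAT})$ | $\widetilde O(H^5SA/\Delta_{\min})$ |

*Table 1: Q-learning with randomized learning rates.*

### 1.2 Related works

**Q-learning with bonuses.** Jin et al. (2018) introduced rates of order $H/n$ and the recursion over steps that we use for the upper bound. Our gap-dependent argument uses clipping (Simchowitz and Jamieson, 2019; Yang et al., 2021). Bonus-based methods attain the minimax rate (Zhang et al., 2020) and finer gap-dependent bounds than ours (Xu et al., 2021; Zhang et al., 2026). The main purpose of our upper bound is to show that the lower bound is tight.

**Sampling and ensembles.** Agrawal et al. (2025) analyze step-wise Q-learning with Gaussian posteriors whose variance is set from visit counts. Cassel et al. (2024) and Cassel and Rosenberg (2026) obtain optimism from ensembles of batch means. Janz et al. (2026) bound the ensemble size needed in linear bandits. These results do not cover randomized rates that forget old data.

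**Calibration of random weights.** It is classical that a weighted bootstrap reproduces the sampling error when its weights have relative variance one (Præstgaard and Wellner, 1993). Fang et al. (2018) apply this principle to randomly perturbed step sizes. In bandits, underestimated uncertainty is known to cause polynomial or linear regret (Kveton et al., 2019; Phan et al., 2019; Fan and Glynn, 2021), and our hard instance uses the familiar trap of one safe and one risky action. What is new here is the horizon-dependent miscalibration of agile Q-learning and the matching regret bounds.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive universal constants that may change between lines, and $C_0$ is a sufficiently large fixed one. A tilde, as in $\widetilde O$, hides logarithmic factors.

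## 2 Problem Setup

**Finite-horizon MDPs.** The MDP has $S$ states, $A$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known. The transition distributions $P_{h,s,a}$ are unknown.

**Value functions and gaps.** Let $V_h^\pi$ be the value function of a policy $\pi$. The optimal values satisfy
$$Q_h^\star(s,a)=r_h(s,a)+P_{h,s,a}V^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0.$$
The gaps are $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta_{\min}$ is the smallest positive gap.

**Learning goal.** With $\pi^t$ the policy in episode $t$, the regret is $\mathrm{Regret}_T=\sum_{t\le T}(V_1^\star-V_1^{\pi^t})(s_1)$. We use the standard identity $\mathbb E[\mathrm{Regret}_T]=\mathbb E\sum_{t,h}\Delta_h(s_h^t,a_h^t)$.

## 3 Stage-Free Randomized Q-Learning

### 3.1 Motivation

**Two sources of error.** With mean rate about $H/n$, a head effectively averages its last $n/H$ targets. If these have variance $\sigma^2$, all heads share a sampling error with variance of order $\sigma^2H/n$.

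Randomizing the rates adds a separate error to each head. If the rates have relative variance $\nu=\mathrm{Var}(w)/(\mathbb Ew)^2$, this error has about $\nu$ times the variance of the shared one. So all $J$ heads should underestimate the truth with probability about
$$p(\nu,J):=\mathbb P\Big(g_0+\sqrt\nu\,\max_{j\in[J]}g_j\le0\Big),\qquad g_0,\dots,g_J\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$

**The missing factor.** For $\nu=1$, exchangeability gives $p=1/(J+1)$. But $\mathrm{Beta}(H,n)$ has relative variance about $1/H$. With $H=50$ and $J=20$, values used in the experiments of Wang et al., $p$ is about $0.4$.

In general, for every $x\ge0$,
$$\tfrac12\bar\Phi\big(\sqrt{2\nu\log J}\big)\le p(\nu,J)\le\bar\Phi(\sqrt\nu\,x)+\Phi(x)^J.\tag{2}$$
The lower bound holds because $\max_jg_j\le\sqrt{2\log J}$ with probability at least $1/2$, by a union bound. The upper bound follows by splitting on whether $\max_jg_j\ge x$. Taking $x=\sqrt{2(1-\epsilon)\log J}$ shows that $p(\nu,J)=J^{-\nu+o(1)}$ as $J\to\infty$ with $\nu$ fixed.

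### 3.2 Algorithm description

The parameters are an ensemble size $J$, a prior count $n_0\ge0$, and laws for the rates $w_n\in[0,1]$ with means
$$\alpha_n=\frac{\lambda}{n+b},\qquad\lambda\in\{H,H+1\},\qquad\lambda-1\le b\le H+n_0.$$

> **Algorithm 1 (stage-free randomized Q-learning).**
>
> Set $V^0_{h+1}=2(H-h)$ and $\widetilde Q_h^j(s,a)=r_h(s,a)+V^0_{h+1}$ for all $j\in[J]$. At all times let $Q_h=\max_j\widetilde Q_h^j$, $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$.
>
> At step $h$ of each episode, in state $s$:
>
> 1. Play $a\in\arg\max_{a'}Q_h(s,a')$ and observe $s'$. Let this be the $n$-th visit to $(h,s,a)$.
> 2. For each $j$, independently draw a rate $w_n^j$ and a re-injection weight $\rho_n^j\sim\mathrm{Beta}(n_0,n)$. Set $\rho_n^j=0$ if $n_0=0$.
> 3. For each $j$, update
> $$\widetilde Q_h^j(s,a)\leftarrow(1-w_n^j)\widetilde Q_h^j(s,a)+w_n^j\big[r_h(s,a)+(1-\rho_n^j)V_{h+1}(s')+\rho_n^jV^0_{h+1}\big].$$

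We need only the variance of the rates and a tail condition.

**Assumption 1 (dispersion).** There are $\nu>0$ and $B\ge1+\nu$ such that, for all $n$, the variable $\xi_n=w_n/\alpha_n-1$ satisfies
$$\nu(1-B\alpha_n)\le\mathbb E\xi_n^2\le\nu,\qquad\mathbb E\big[|\xi_n|^3e^{|\xi_n|/B}\big]\le B\,\mathbb E\xi_n^2.$$

**Beta rates.** The main example is
$$w_n\sim\mathrm{Beta}\Big(\frac\lambda\kappa,\frac{n+b-\lambda}\kappa\Big),\tag{3}$$
read as $w_n=1$ when the second parameter vanishes. Lemma 1 shows that Assumption 1 holds with $\nu=\kappa/\lambda$ and $B=C(1+\nu)$.

Up to the indexing of its counters, RandQL is the case $\lambda=H$, $\kappa=1$. The agile ensemble of RandomizedQ uses (3) with $\lambda=H+1$ and $b=H+n_0$, without re-injection.

## 4 Theoretical Guarantee

### 4.1 Horizon-free concentration

Define the mean aggregated weights by
$$\omega_{0,n}=\prod_{k=1}^n(1-\alpha_k),\qquad\omega_{i,n}=\alpha_i\prod_{k=i+1}^n(1-\alpha_k)\quad(i\in[n]).$$
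The following theorem is proved in Appendix B.2.

**Theorem 1.** *Let $w_i$ follow (3). Let $X_0=x_0$ and $X_i=(1-w_i)X_{i-1}+w_ix_i$, where all $x_i\in[0,1]$ and $w_i$ is independent of $(x_0,\dots,x_i,w_1,\dots,w_{i-1})$. For each $n$, with probability at least $1-\delta$,*
$$\Big|X_n-\sum_{i=0}^n\omega_{i,n}x_i\Big|\le3\sqrt{\frac{\kappa\log(2/\delta)}{n+b}}.$$

Lemma 5 of Wang et al. treats fixed targets and has leading term $\sqrt{(H+1)\kappa^2\log^3(1/\delta)/(n+b)}$. That bound leaves room for the heads to cover a sampling error of order $\sqrt{H/n}$. Theorem 1 rules this out when $\kappa\log(2J)\ll H$.

Only the constant in Theorem 1 can be improved. For fair-coin targets and large $n$, Appendix B.3 shows that the deviation is approximately Gaussian with variance of order $\kappa/(n+b)$.

### 4.2 Regret lower bound

The proofs for this subsection are in Appendix C.

**Theorem 2.** *Suppose Assumption 1 holds. Put*
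$$p=p(\nu,J),\qquad\ell=C_0\log\frac{2HJB(1+n_0)}{p},\qquad\Gamma=B\ell+\frac{n_0}H.$$
*There is an MDP with horizon $H$, $S=A=2$ and $\Delta_{\min}\ge c/(\Gamma\ell)$ on which, with probability at least $p/2$, Algorithm 1 has*
$$\mathrm{Regret}_T\ge\tfrac12\Delta_{\min}T\qquad\text{for all }T\ge CH\Gamma^2\ell.$$

**Corollary 1 (Beta rates).** *Run Algorithm 1 with the rates (3) on this MDP.*

1. *If $\kappa\log J\le H$, the regret is linear in $T$ with probability at least $1/52$.*
2. *Let the parameters depend on $T$, with $H,\kappa,n_0,\log J\le T^{o(1)}$. Then $\Delta_{\min}\ge T^{-o(1)}$ and*
$$\mathbb E[\mathrm{Regret}_T]\ge T^{1-o(1)}J^{-\kappa/\lambda}.$$

In the second regime, a $\sqrt T$ bound requires $\kappa\log J\ge(\frac12-o(1))H\log T$. A bound of the form $\mathrm{polylog}(T)/\Delta_{\min}$ requires twice as much. For RandQL with fixed $H$, these conditions read $J\ge T^{H/2-o(1)}$ and $J\ge T^{H-o(1)}$.

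**Remark 1 (robustness).** Theorem 2 still holds if re-injection is switched off. It also holds if the maximum is replaced by any value between the smallest and largest head, such as a quantile or a randomly chosen head. Finally, the rate sequences of different heads may be arbitrarily dependent, provided $p$ is replaced by the lower bound in (2).

### 4.3 Matching upper bound

The proofs for this subsection are in Appendix D.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\iota=C_0\log(2SAHJT)$ and $n_0\ge C_0HB\iota$. On every MDP, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le C\min\Big\{\sqrt{H^5SAT\,B\iota},\ \frac{H^5SA\,B\iota}{\Delta_{\min}}\Big\}+CH^2SA\,n_0\iota+CH^4SA\,B^2\iota^4\,\frac{T\,p(\nu,J)}{n_0}.$$

The last term matches Theorem 2, which gives the following characterization.

**Corollary 2 (worst-case regret).** *Fix $H,S,A\ge2$. Let $B\le\mathrm{polylog}(T)$, $J\le\mathrm{poly}(T)$ and $C_0HB\iota\le n_0\le\sqrt T$. The worst-case expected regret of Algorithm 1 is*
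$$\widetilde\Theta\Big(\sqrt T+\frac{T\,p(\nu,J)}{n_0}\Big).$$
*In particular, for the rates (3) with fixed $\kappa$, $J=\lceil T^\beta\rceil$ and $n_0=T^\gamma$, where $\beta\ge0$ and $0<\gamma\le\frac12$, it equals*
$$T^{\max\{1/2,\ 1-\gamma-\beta\kappa/\lambda\}+o(1)}.$$

Up to logarithms, the law of the rates therefore matters only through $\nu$. At $n_0=\sqrt T$ the prior acts as a count-based bonus, and randomization is not needed. With a small prior, the remedy is to increase $\nu$.

**Corollary 3 (recalibrated rates).** *Use (3) with $\kappa=4\lambda\log(2T)$, $J=\lceil12\log(2T)\rceil$ and $n_0=C_0HB\iota$. Then*
$$\mathbb E[\mathrm{Regret}_T]\le C\min\Big\{\iota\sqrt{H^5SAT},\ \frac{H^5SA\,\iota^2}{\Delta_{\min}}\Big\}+CH^3SA\,\iota^3.$$

By Corollary 1, for polylogarithmic $J$ and $n_0$ this inflation cannot be reduced by more than a factor of order $\log\log T$.

**Technical challenges.** The aggregated weights are dependent, and we must estimate a probability as small as $1/T$ without losing a constant in its exponent. We first show that each head equals a sum of independent terms, up to an error of order $1/n$. We then couple these sums to Gaussians with an error of the same order. Agile updates also give optimism $T$ chances to fail, too many for a union bound. We group the visits into blocks within which the heads barely move.

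**Memory and computation.** The algorithm of Corollary 3 stores one ensemble of $O(HSA\log T)$ numbers and updates $O(\log T)$ heads per step.

## 5 Conclusion

We determined the regret of stage-free Q-learning with randomized learning rates. The usual step-wise Beta rates are under-dispersed by a factor of the horizon. With a small prior, compensating through ensemble size alone takes exponentially many heads. Correcting the variance suffices, and then no staged ensemble is needed.

Two questions remain. First, our bounds on the term $Tp/n_0$ differ by polynomial factors in $H,S,A$. Second, our hard instance puts all of its noise in one step. When noise is spread over many steps, the upward biases of successive maxima may add up faster than the sampling errors. This could explain the good behavior of RandQL on noisy grid worlds, but we have not proved it.

## References

- Agrawal, P., Agrawal, S. and Azati, A. (2025). Q-learning with posterior sampling. arXiv:2506.00917.
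- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cassel, A., Levy, O. and Mansour, Y. (2024). Batch ensemble for variance dependent regret in stochastic bandits. arXiv:2409.08570.
- Cassel, A. and Rosenberg, A. (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Fan, L. and Glynn, P. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *JMLR* 19.
- Janz, D., Akhavan, A. and Szepesvári, C. (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. (2018). Is Q-learning provably efficient? *NeurIPS*.
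- Kveton, B. et al. (2019). Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *ICML*.
- Phan, M., Abbasi-Yadkori, Y. and Domke, J. (2019). Thompson sampling and approximate inference. *NeurIPS*.
- Præstgaard, J. and Wellner, J. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* 21.
- Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Tiapkin, D. et al. (2023). Model-free posterior sampling via learning rate randomization. *NeurIPS*. arXiv:2310.18186.
- Wang, H., Xu, X. and Chi, Y. (2025). Provably efficient and agile randomized Q-learning. arXiv:2506.24005.
- Xu, H., Ma, T. and Du, S. (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.
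- Yang, K., Yang, L. and Du, S. (2021). Q-learning with logarithmic regret. *AISTATS*.
- Zaitsev, A. Yu. (2013). The accuracy of strong Gaussian approximation for sums of independent random vectors. *Russian Math. Surveys* 68.
- Zhang, H., Xue, L. and Zheng, Z. (2026). Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.
- Zhang, Z., Zhou, Y. and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## A Notation and Preliminaries

In Appendices A and B, $\ell\ge2$ is an arbitrary confidence parameter and $\Gamma=B\ell+n_0/H$.

We use the sub-gamma tail bound (Boucheron et al., 2013, Section 2.4). If $\log\mathbb Ee^{tZ}\le vt^2/(2(1-u|t|))$ for $|t|<1/u$, then
$$\mathbb P\big(|Z|>\sqrt{2vx}+ux\big)\le2e^{-x}\qquad(x>0).\tag{4}$$

**Lemma 1 (Beta variables).** *Let $w\sim\mathrm{Beta}(1/\nu,v)$ have mean $\alpha$, and let $\xi=w/\alpha-1$. Then*
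$$\mathbb E\xi^2=\nu\,\frac{1-\alpha}{1+\nu\alpha},\qquad\log\mathbb Ee^{t\xi}\le\frac{\nu t^2}{2(1-\nu|t|)}\quad(|t|<1/\nu).$$
*The inequalities of Assumption 1 hold with $B=C(1+\nu)$.*

*Proof.* The first formula follows from the variance of a Beta law.

Let $G\sim\mathrm{Gamma}(1/\nu+v)$ be independent of $w$. Then $Gw\sim\mathrm{Gamma}(1/\nu)$ and $\mathbb E[\nu Gw\mid w]=w/\alpha$. Jensen's inequality gives $\mathbb Ee^{t\xi}\le e^{-t}(1-\nu t)^{-1/\nu}$. Expanding the logarithm gives the second formula.

Put $B_0=1+\nu$. The variance lies in $[\nu(1-B_0\alpha),\nu]$. If $B_0\alpha\ge1/2$, then $|\xi|\le2B_0$, and the third-moment condition follows at once.

Otherwise $\mathbb E\xi^2\ge\nu/2$. The second formula at $t=\pm1/(2B_0)$ gives $\mathbb E\cosh(\xi/(2B_0))-1\le\nu/(2B_0^2)$. Since $|x|^3e^{|x|/2}\le C(\cosh x-1)$, we obtain
$$\mathbb E\big[|\xi|^3e^{|\xi|/(4B_0)}\big]\le CB_0\nu\le2CB_0\,\mathbb E\xi^2.\qquad\square$$

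**Lemma 2 (martingale bound).** *Suppose Assumption 1 holds. Let $c_i$ be predictable for a filtration to which $\xi_i$ is adapted, with each $\xi_i$ independent of the past. If $|c_i|\le\bar c_i$ for deterministic $\bar c_i$, then with probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_{i\le n}c_i\xi_i\Big|\le2\Big(\nu\ell\sum_i\bar c_i^2\Big)^{1/2}+B\ell\max_i\bar c_i.$$

*Proof.* For $|t|\le1/B$, Taylor's formula gives
$$\mathbb Ee^{t\xi_i}\le1+\big(t^2/2+B|t|^3/6\big)\mathbb E\xi_i^2\le e^{\nu t^2}.$$
Condition successively and apply (4). $\square$

**Lemma 3 (Sakhanenko, 1984; see Zaitsev, 2013).** *Let $Y_1,\dots,Y_n$ be independent and centered, with $\mathbb E[|Y_i|^3e^{|Y_i|/M}]\le M\,\mathbb EY_i^2$ for every $i$. Put $v=\sum_i\mathbb EY_i^2$. They can be coupled with a standard normal variable $g$ so that*
$$\mathbb E\exp\Big(\frac cM\Big|\sum_iY_i-\sqrt v\,g\Big|\Big)\le1+\frac{\sqrt v}M.$$

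Finally, let $F$ be the distribution function of $g_0+\sqrt\nu\max_jg_j$, so that $F(0)=p(\nu,J)$. For all real $u$ and $x\ge0$,
$$F(u+x)\le e^{x\sqrt{2\ell}+x^2/2}F(u)+e^{-\ell}.\tag{5}$$
Indeed, the normal density satisfies $\phi(y)\le e^{x\sqrt{2\ell}+x^2/2}\phi(y-x)$ for $y\ge-\sqrt{2\ell}$, and $\Phi(-\sqrt{2\ell})\le e^{-\ell}$. This proves (5) with $\Phi$ in place of $F$. Averaging over $\max_jg_j$ proves it for $F$.

## B Reformulation of the Update and Aggregated Weights

### B.1 Properties of the mean weights

Write $\tau_n^2=\sum_{i=1}^n\omega_{i,n}^2$. The next lemma is a variant of Lemma 4.1 of Jin et al. (2018).

**Lemma 4.**

1. *We have $\sum_{i=0}^n\omega_{i,n}=1$, $\omega_{0,n}\le b/(n+b)$, and $\omega_{i,n}\le\alpha_n$ for $i\in[n]$.*
2. *We have $\sum_{i=1}^n\omega_{i,n}\alpha_i\le2\alpha_n$.*
3. *We have $\tau_n^2\le\alpha_n$. If $b\le4n$, then $\tau_n^2\ge\alpha_n/20$.*
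4. *For $i\ge1$, we have $\sum_{n\ge i}\omega_{i,n}\le\lambda/(\lambda-1)$.*

*Proof.* The weights sum to one by induction. The bound on $\omega_{0,n}$ follows from $1-\alpha_k\le(k+b-1)/(k+b)$. For $n\ge2$,
$$(1-\alpha_n)\alpha_{n-1}=\alpha_n\Big(1-\frac{\lambda-1}{n+b-1}\Big).$$
This gives $\omega_{i,n}\le\alpha_n$ by induction.

The sum $u_n$ in part 2 obeys $u_n=(1-\alpha_n)u_{n-1}+\alpha_n^2$. The same identity and $2(\lambda-1)\ge\lambda$ give $u_n\le2\alpha_n$ by induction.

The upper bound in part 3 follows from part 1. For the lower bound, take $m=\min\{n,\lceil1/\alpha_n\rceil\}$, so that $2/5\le m\alpha_n\le2$. The last $m$ weights sum to at least $1-e^{-2/5}$. Cauchy–Schwarz gives $\tau_n^2\ge(1-e^{-2/5})^2/m\ge\alpha_n/20$.

For part 4, sum the identity $(\lambda-1)\omega_{i,n}=(n+b)\omega_{i,n}-(n+1+b)\omega_{i,n+1}$ over $n\ge i$. $\square$

### B.2 Proof of Theorem 1

Any recursion $X_i=(1-w_i)X_{i-1}+w_ix_i$ can be written as
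$$X_i=(1-\alpha_i)X_{i-1}+\alpha_ix_i+\alpha_i\xi_i(x_i-X_{i-1}).$$
Unrolling gives
$$X_n=\omega_{0,n}X_0+\sum_{i=1}^n\omega_{i,n}x_i+\sum_{i=1}^n\omega_{i,n}\xi_i(x_i-X_{i-1}).\tag{6}$$

For fixed $n$, the last term is a sum of forward martingale differences. Its coefficients are at most $\omega_{i,n}\le\alpha_n$ in absolute value, and $\tau_n^2\le\alpha_n$. By Lemma 1, it satisfies the hypothesis of (4) with
$$u=v=\nu\alpha_n=\frac\kappa{n+b}.$$
Put $x=\log(2/\delta)$. If $vx\le1$, then $\sqrt{2vx}+vx\le3\sqrt{vx}$. If $vx>1$, the claim holds because its left side is at most $1$. $\square$

### B.3 Gaussian approximation of the ensemble

We now study one triple $(h,s,a)$ with normalized targets. Let $y_i\in[0,1]$ be i.i.d. with finite support, mean $\mu$ and variance $\sigma^2$, independent of all rates and re-injection weights. Put $z_i=y_i-\mu$ and
$$X_0^j=2,\qquad X_i^j=(1-w_i^j)X_{i-1}^j+w_i^jx_i^j,\qquad x_i^j=y_i+\rho_i^j(2-y_i).\tag{7}$$
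By (6), $X_n^j-\mu=\Pi_n^j+L_n^j+R_n^j$, where the prior part, linear part and remainder are
$$\Pi_n^j=\omega_{0,n}(2-\mu)+\sum_{i=1}^n\omega_{i,n}\rho_i^j(2-y_i),\qquad L_n^j=\sum_{i=1}^n\omega_{i,n}(1+\xi_i^j)z_i,$$
$$R_n^j=\sum_{i=1}^n\omega_{i,n}\xi_i^je_i^j,\qquad e_i^j=\rho_i^j(2-y_i)-(X_{i-1}^j-\mu).$$

**Lemma 5 (linearization).** *With probability at least $1-CJNe^{-\ell}$, the following hold for all $j\in[J]$ and $n\in[N]$:*
$$\Big|\rho_n^j-\frac{n_0}{n+n_0}\Big|\le\frac{\sqrt{2n_0\ell}+\ell}{n+n_0},\tag{8}$$
$$0\le\Pi_n^j\le C\Gamma\alpha_n,\qquad|L_n^j|\le C\big(\sqrt{B\ell\alpha_n}+B\ell\alpha_n\big),\qquad|R_n^j|\le C\sqrt{B\ell\Gamma}\,\alpha_n.$$

*Proof.* Each concentration bound below fails with probability at most $2e^{-\ell}$ for a given $(j,n)$. We take a union bound and drop the superscript $j$.

*The prior part.* Inequality (8) is trivial if $n_0=0$. Otherwise it follows from (4) and Lemma 1, applied with first parameter $n_0$. Since $b\le H+n_0$ and $\rho_i\le1$, it gives
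$$\rho_i(i+b)\le2n_0+2\ell+H,$$
and hence $\rho_i\le C\Gamma\alpha_i$. Also $\omega_{0,n}\le b\alpha_n/\lambda\le\Gamma\alpha_n$. Lemma 4(2) now bounds $\Pi_n$.

*The linear part.* Hoeffding's inequality gives $|\sum_i\omega_{i,n}z_i|\le\sqrt{\ell\alpha_n}$. By Lemma 2, both $\sum_i\omega_{i,n}\xi_iz_i$ and the last sum in (6) are at most $C(\sqrt{\nu\ell\alpha_n}+B\ell\alpha_n)$ in absolute value. This bounds $L_n$, and it also gives
$$|X_n-\mu|\le\min\big\{2,\ C(\sqrt{\Gamma\alpha_n}+\Gamma\alpha_n)\big\}\le C\sqrt{\Gamma\alpha_n}.$$

*The remainder.* We have $\Gamma\alpha_1\ge1$, and $\alpha_{i-1}\le2\alpha_i$ for $i\ge2$. On the preceding events, therefore,
$$|e_i|\le\bar e_i:=\min\{3,C\sqrt{\Gamma\alpha_i}\}.$$
Apply Lemma 2 with $c_i=\omega_{i,n}e_i\mathbf 1\{|e_i|\le\bar e_i\}$, which is determined before $w_i$ is drawn. Lemma 4 gives $\sum_i\bar c_i^2\le C\Gamma\alpha_n^2$ and $\max_i\bar c_i\le3\alpha_n$. Thus
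$$|R_n|\le C\big(\sqrt{\nu\ell\Gamma}+B\ell\big)\alpha_n\le C\sqrt{B\ell\Gamma}\,\alpha_n.\qquad\square$$

**Lemma 6 (Gaussian coupling).** *Fix $n$. On an extension of the probability space there are independent standard normals $g_0,\dots,g_J$ such that, with probability at least $1-CJ(n+b)e^{-\ell}$,*
$$\big|L_n^j-\sigma\tau_n(g_0+\sqrt\nu\,g_j)\big|\le CB\ell\alpha_n\qquad\text{for all }j\in[J].$$

*Proof.* Apply Lemma 3 to the variables $\omega_{i,n}z_i$ with $M=2\alpha_n$. This couples their sum with $\sigma\tau_ng_0$. We construct $g_0$ from the data and fresh randomness, so the rates remain independent of $(z,g_0)$.

Now condition on $(z,g_0)$. For each $j$, the variables $\omega_{i,n}z_i\xi_i^j$ satisfy the hypothesis of Lemma 3 with $M=B\alpha_n$. Their total variance is
$$v=\sum_i\omega_{i,n}^2z_i^2\,\mathbb E\xi_i^2.$$
Couple their sum with $\sqrt v\,g_j$, independently for each $j$. The conditional law of $(g_1,\dots,g_J)$ is standard normal, so $g_0,\dots,g_J$ are independent.

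In both applications, the right side of Lemma 3 is at most $1+\alpha_n^{-1/2}$. By Markov's inequality, each coupling error is at most $CB\ell\alpha_n$ except with probability $C(n+b)e^{-\ell}$.

It remains to replace $\sqrt v$ by $\sqrt\nu\,\sigma\tau_n$. Let $\hat v=\sum_i\omega_{i,n}^2z_i^2$. Assumption 1 and Lemma 4 give
$$0\le\nu\hat v-v\le\nu B\sum_i\omega_{i,n}^2\alpha_i\le2B^2\alpha_n^2.$$
By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,
$$|\hat v-\sigma^2\tau_n^2|\le\sqrt{2\ell}\,\alpha_n\sigma\tau_n+\ell\alpha_n^2.$$
This implies $|\sqrt{\hat v}-\sigma\tau_n|\le C\sqrt\ell\,\alpha_n$. To see this, divide by $\sigma\tau_n$ when $\sigma\tau_n\ge\sqrt\ell\,\alpha_n$; otherwise both terms are at most $C\sqrt\ell\,\alpha_n$.

Hence $|\sqrt v-\sqrt\nu\,\sigma\tau_n|\le CB\sqrt\ell\,\alpha_n$. Since $|g_j|\le\sqrt{2\ell}$ except with probability $e^{-\ell}$, the claim follows. $\square$

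## C Analysis: Regret Lower Bound

### C.1 Proof of Theorem 2

**The instance.** Let $n=\lceil C_1H\Gamma^2\ell\rceil$, where $C_1$ is a large universal constant, and let $\Delta=\Gamma\alpha_n$. Since $b\le H\Gamma\le n$, we have $H/(2n)\le\alpha_n\le2H/n$. Thus $c/(\Gamma\ell)\le\Delta\le1/2$.

The states are $0$ and $1$, and the agent starts in state $0$. At step $H-1$ in state $0$, there are two choices:

- The *safe* action earns $\frac12-\Delta$ and stays in state $0$.
- The *risky* action earns $0$ and moves to a uniformly random state.

At step $H$, both actions earn the label of the current state. In every other case, both actions earn $0$ and leave the state unchanged. The risky action is optimal, and $\Delta_{\min}=\Delta$.

**The trap.** The algorithm always has $V_H(s)=s$. Every safe head is therefore at least $\frac12-\Delta$ at all times.

Draw the transitions, rates and re-injection weights of the risky action in advance. Its heads follow (7) with fair bits $y_i$, so $\mu=\sigma=\frac12$. Consider the event
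$$\mathcal T=\Big\{\max_jX_n^j<\tfrac12-\Delta\Big\}.$$
Heads change only when their action is played. On $\mathcal T$, the risky action is therefore played at most $n$ times. Hence $\mathrm{Regret}_T\ge\Delta(T-n)\ge\Delta T/2$ for all $T\ge2n$.

**Probability of the trap.** Apply Lemma 5 with $N=n$, and Lemma 6. Except with probability $CJne^{-\ell}$,
$$\max_jX_n^j-\tfrac12+\Delta\le\frac{\tau_n}2\Big(g_0+\sqrt\nu\max_jg_j\Big)+C\Gamma\alpha_n.$$
Put $x=1/(8\sqrt\ell)$. Lemma 4(3) gives
$$\frac{\Gamma\alpha_n}{\tau_n}\le\Gamma\sqrt{20\alpha_n}\le\sqrt{\frac{40}{C_1\ell}}.$$
For $C_1$ large enough, the term $C\Gamma\alpha_n$ is thus smaller than $x\tau_n/2$. Using (5) with $u=-x$,
$$\mathbb P(\mathcal T)\ge F(-x)-CJne^{-\ell}\ge\tfrac45p-CJne^{-\ell}.$$

Let $K=2HJB(1+n_0)/p$. Then $Jn/p\le CK^2\ell^3$ and $\ell=C_0\log K$. For $C_0$ large enough, the error term is at most $p/4$. So $\mathbb P(\mathcal T)\ge p/2$. $\square$

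### C.2 Proof of Corollary 1 and Remark 1

For part 1, we have $\nu\log J\le1$, so (2) gives $p\ge\frac12\bar\Phi(\sqrt2)>1/26$.

For part 2, (2) gives
$$p\ge\frac{cJ^{-\nu}}{1+\sqrt{\nu\log J}}.$$
In particular $\log(1/p)\le C(1+\nu\log J)$, so $\ell$ and $\Gamma$ are at most $T^{o(1)}$. For large $T$, Theorem 2 gives expected regret at least $p\Delta_{\min}T/4$, which proves the claim.

We turn to Remark 1. Removing re-injection only lowers the risky heads, and the safe heads remain at least $\frac12-\Delta$. On $\mathcal T$, after $n$ risky plays every risky head is below every safe head, so the choice of aggregate does not matter.

For dependent heads, carry out the proofs of Lemmas 5 and 6 one head at a time. Each $g_j$ is still standard normal given $g_0$. Hence $\max_jg_j\le\sqrt{2\log J}$ with conditional probability at least $1/2$. The proof of Theorem 2 then applies with $F(u)$ replaced by $\frac12\Phi(u-\sqrt{2\nu\log J})$, which also satisfies (5). $\square$

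## D Analysis: Regret Upper Bound

Throughout this appendix, $\ell=\iota$ and $p=p(\nu,J)$. We may assume $n_0\le T$, since otherwise the bound in Theorem 3 exceeds $HT$. The condition on $n_0$ gives $\Gamma\le2n_0/H$ and $b\le2n_0$.

### D.1 Proof of Theorem 3

The following lemma, proved in Appendix D.2, bounds the amount by which an ensemble ever falls below the truth.

**Lemma 7 (optimism deficit).** *For the process (7), let $D=\max_{0\le n\le T}(\mu-\max_jX_n^j)_+$. Then*
$$\mathbb ED\le\frac{CH^2B^2\iota^4\,p}{n_0}+CJ(T+H)^2e^{-\iota}.$$

**Step 1: approximate optimism.** For each triple $(h,s,a)$ with $h<H$, draw its next states $s_i'$, rates and re-injection weights in advance. Run (7) with these same variables and with $y_i=V^\star_{h+1}(s_i')/(H-h)$. Let $D_{h,s,a}$ be the resulting deficit, and put
$$\zeta_h=H\sum_{k=h}^{H-1}\sum_{s,a}D_{k,s,a}.$$

We claim that $Q_h^t\ge Q_h^\star-\zeta_h$ in every episode $t\le T$. At $h=H$ this holds because $Q_H^t=r_H$.

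Suppose it holds at step $h+1$. After $n$ visits, $\widetilde Q_h^j-r_h$ is a convex combination of $V^0_{h+1}$ and past values $V_{h+1}(s_i')$. Replacing those values by $V^\star_{h+1}(s_i')$ produces exactly $(H-h)X_n^j$. Hence
$$\widetilde Q_h^j\ge r_h+(H-h)X_n^j-\zeta_{h+1}.$$
Since $Q_h^\star=r_h+(H-h)\mu$, taking the maximum over $j$ proves the claim.

Put $\zeta=\min\{H,\zeta_1\}$. As $Q_h^t\ge0$, we have $V_h^t\ge V_h^\star-\zeta$ for all $h$ and $t$. By Lemma 7 and the choice of $\iota$,
$$T\,\mathbb E\zeta\le CH^4SA\,B^2\iota^4\,\frac{Tp}{n_0}+1.\tag{9}$$

**Step 2: a recursive upper bound.** Define
$$d_h^t=(V_h^t-V_h^\star)(s_h^t)+\zeta\ge0,\qquad\Delta_h^t=\Delta_h(s_h^t,a_h^t).$$
By greedy play, $\Delta_h^t+d_h^t=(Q_h^t-Q_h^\star)(s_h^t,a_h^t)+\zeta$.

Let $t_1,\dots,t_n$ be the earlier episodes that visited this triple. Apply (6) to each actual head, after subtracting $r_h$. Its targets lie in $[0,2H]$, and each is determined before the corresponding rate is drawn. There are three error terms:

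- By Lemma 2, the martingale term is at most $CH(\sqrt{B\iota\alpha_n}+B\iota\alpha_n)$. Visits that never occur are given coefficient zero.
- By Hoeffding's inequality, $\sum_i\omega_{i,n}(V^\star_{h+1}(s_i')-P_{h,s,a}V^\star_{h+1})\le H\sqrt{\iota\alpha_n}$.
- As in Lemma 5, the initialization, the re-injection and the term $\omega_{0,n}\zeta$ contribute at most $CH\Gamma\alpha_n$.

Take a union bound over triples, heads and counts. With probability at least $1-1/(H^2T)$, for all $t$ and $h$,
$$\Delta_h^t+d_h^t\le\sum_{i=1}^n\omega_{i,n}d_{h+1}^{t_i}+\psi_n,\tag{10}$$
where $\psi_0=3H$ and $\psi_n=CH(\sqrt{HB\iota/n}+n_0/n)$ for $n\ge1$. The complementary event contributes at most $1$ to the expected regret.

**Step 3: clipping and summation.** Fix $\epsilon\ge0$ and put $\epsilon_h=(H-h+1)\epsilon$. For $u,v,e\ge0$ we have $(u-e)_++(v-e)_+\le(u+v-e)_+$. So (10) implies
$$(\Delta_h^t-H\epsilon)_++(d_h^t-\epsilon_h)_+\le\sum_{i=1}^n\omega_{i,n}(d_{h+1}^{t_i}-\epsilon_{h+1})_++(\psi_n-\epsilon)_+.$$

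Let $U_h=\sum_t(d_h^t-\epsilon_h)_+$ and $\theta=\lambda/(\lambda-1)$. Write $n_h^t$ for the count $n$ above. Summing over $t$ and using Lemma 4(4),
$$\sum_t(\Delta_h^t-H\epsilon)_++U_h\le\theta U_{h+1}+\sum_t(\psi_{n_h^t}-\epsilon)_+.$$
Multiply by $\theta^{h-1}$ and sum over $h$. Since $\theta^H\le4$ and $U_{H+1}=\zeta T$,
$$\sum_{t,h}(\Delta_h^t-H\epsilon)_+\le4\zeta T+4\sum_{t,h}(\psi_{n_h^t}-\epsilon)_+.$$

The terms $\psi_0$ and $CHn_0/n$ contribute at most $CH^2SAn_0\iota$ to the last sum. For the square-root terms, we use two values of $\epsilon$.

- With $\epsilon=0$, Cauchy–Schwarz bounds their contribution by $C\sqrt{H^5SAT\,B\iota}$.
- With $\epsilon=\Delta_{\min}/(2H)$, we have $\Delta_h^t\le2(\Delta_h^t-H\epsilon)_+$. Since $\sum_{n\ge1}(u/\sqrt n-\epsilon)_+\le2u^2/\epsilon$, their contribution is at most $CH^5SA\,B\iota/\Delta_{\min}$.

Taking expectations and using (9) completes the proof. $\square$

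### D.2 Proof of Lemma 7

Let $\mathcal E$ be the event of Lemma 5 with $N=T$. For $C_0$ large, (8) gives $\rho_i^j\ge\frac34n_0/(i+n_0)$ on $\mathcal E$.

**The size of a deficit.** Work on $\mathcal E$. If $n\le n_0/2$, then $\rho_i^j\ge\frac12$ for all $i\le n$. All targets so far are at least $1$, so $X_n^j\ge\mu$.

If $n>n_0/2$, then
$$\Pi_n^j\ge\frac{3n_0}{4(n+n_0)}\ge\frac{n_0}{4n}\ge\frac{n_0\alpha_n}{6H},\qquad|R_n^j|\le\frac C{\sqrt{C_0}}\cdot\frac{n_0\alpha_n}H.$$
For $C_0$ large, this gives
$$X_n^j-\mu\ge L_n^j+\frac{n_0\alpha_n}{8H}.\tag{11}$$
Insert the bound on $L_n^j$ and minimize over $\alpha_n$:
$$X_n^j-\mu\ge\frac{n_0\alpha_n}{16H}-C\sqrt{B\iota\alpha_n}\ge-\frac{CHB\iota}{n_0}.$$
Thus $D\le CHB\iota/n_0$ on $\mathcal E$.

**The probability of a deficit.** Cover the integers in $(n_0/2,T]$ by consecutive blocks $[n,n+m]$, where $m=\lfloor1/(B\iota^2\alpha_n)\rfloor$. From one block to the next, $n+b$ grows by a factor of at least $1+1/(\lambda B\iota^2)$. There are therefore at most $\min\{T,CHB\iota^3\}$ blocks.

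Fix a block, and let $k\le T$ lie in it. Then $\alpha_k\ge\alpha_n/2$, and
$$L_k^j=\pi L_n^j+I_k^j,\qquad\pi=\prod_{i=n+1}^k(1-\alpha_i)\in[\tfrac12,1],\qquad I_k^j=\sum_{i=n+1}^k\omega_{i,k}(1+\xi_i^j)z_i.$$

For $|t|\le1/B$, the proof of Lemma 2 and the inequality $e^u\le1+u+2u^2$ for $|u|\le2$ give
$$\mathbb Ee^{t(1+\xi_i)z_i}\le\mathbb Ee^{tz_i+\nu t^2z_i^2}\le e^{8B\sigma^2t^2}.$$
The summands of $I_k^j$ are independent. By (4), except with probability $2e^{-\iota}$,
$$|I_k^j|\le C\big(\sigma\alpha_n\sqrt{Bm\iota}+B\iota\alpha_n\big)\le C\big(\sigma\sqrt{\alpha_n/\iota}+B\iota\alpha_n\big).$$

Apply Lemma 6 at the left endpoint $n$. Since $b\le2n_0\le4n$, we have $\tau_n\ge\sqrt{\alpha_n/20}$. Suppose that
$$g_0+\sqrt\nu\max_jg_j\ge C_2/\sqrt\iota,\tag{12}$$
where $C_2$ is a large universal constant. Then the head $j$ attaining the maximum satisfies $L_k^j\ge-CB\iota\alpha_k$ throughout the block. By (11) and $n_0\ge C_0HB\iota$, this head stays at or above $\mu$ throughout the block.

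By (5), condition (12) fails with probability at most $Cp+e^{-\iota}$. Summing over blocks, and adding the exceptional events of Lemma 6 and of the bounds on $I_k^j$,
$$\mathbb P(\{D>0\}\cap\mathcal E)\le CHB\iota^3p+CJ(T+H)^2e^{-\iota}.$$
Multiply this by the bound on $D$ on $\mathcal E$, and use $D\le1$ outside $\mathcal E$. The lemma follows. $\square$

### D.3 Proof of Corollaries 2 and 3

**Corollary 2.** The upper bound is Theorem 3, because $n_0\le\sqrt T$.

A two-armed Bernoulli bandit can be embedded at step $H-1$, so the worst-case regret is at least $c\sqrt T$ (Auer et al., 2002). This already proves the lower bound if $p\le1/T$.

Otherwise the parameters of Theorem 2 satisfy $\ell=O(\log T)$ and $\Gamma=\widetilde O(n_0)$. If $T\ge CH\Gamma^2\ell$, that theorem gives expected regret $\widetilde\Omega(Tp/n_0)$. Its instance extends to larger $S$ and $A$ by adding unreachable states and copies of the safe action. If $T<CH\Gamma^2\ell$, then $n_0=\widetilde\Omega(\sqrt T)$, so $Tp/n_0=\widetilde O(\sqrt T)$.

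The formula for the exponent follows from $p(\nu,J)=J^{-\nu+o(1)}$ with $\nu=\kappa/\lambda$, and from $p(\nu,1)=1/2$ when $\beta=0$.

**Corollary 3.** Here $\nu=4\log(2T)$, so $B=O(\log(2T))$ and $n_0=O(H\iota^2)$. By (2) with $x=1$,
$$p\le e^{-\nu/2}+e^{-J/6}\le T^{-2}.$$
Substituting these values into Theorem 3 gives the claim. $\square$
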